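# The Minimax Price of Pretrained Imputation in Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** When contexts are only partly observed, a bandit algorithm can use a pretrained model to fill in the rest, and the model's errors then add to the regret. Yan, Zhang and Guo (2025) bounded this addition by $\tilde O(d^{3/2}\sqrt{T\sum_tD_t})$, where $d$ is the feature dimension and $D_t$ is the model's KL error at round $t$. Algorithms for misspecified linear bandits lower the dimension factor to $\sqrt d$, which is unavoidable for general misspecification. We show that imputation error is cheaper. For features of Euclidean norm at most $B\le\sqrt d$, we obtain regret $\tilde O(d\sqrt T)+O(B\sum_t\sqrt{D_t}+\sqrt d\sum_tD_t)$ without knowing the errors. For normalized features, the first-order cost is therefore dimension-free. The algorithm uses the second moments of the model's predictions, and we prove that imputed means alone cannot give this rate. Lower bounds match all three terms up to logarithms, for every $B\in[1,\sqrt d]$.

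## 1 INTRODUCTION

A contextual bandit algorithm often has to act on a partial view of the state that drives its rewards. If complete records were collected earlier, a model trained on them can predict the missing part. The accuracy required of this model determines how much auxiliary data must be gathered.

Yan, Zhang and Guo (2025), henceforth YZG, study this question for linear rewards. Their algorithm PULSE-UCB runs OFUL (Abbasi-Yadkori et al., 2011) on imputed feature means. Their main result, Theorem 4.1 of that paper, bounds its regret by
$$\tilde O\Big(d\sqrt T+d^{3/2}\sqrt{T\textstyle\sum_tD_t}\Big).$$
Imputed means define a misspecified linear bandit, so the factor $d^{3/2}$ can be reduced with known methods. These methods stop at $\sqrt d$, the optimal amplification factor for general misspecification (Lattimore et al., 2020).

That reduction discards information. One error in the law of the context causes the reward errors of all the actions. To first order, the vector of reward errors lies in an ellipsoid whose shape can be computed from the pretrained model. Only a few axes of this ellipsoid can be long, and discounting them increases the variance of estimation by only a constant factor.

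**Our contributions.** We propose GLS-EW, which combines this discounting with exponential weights. Theorem 4.1 gives the rate in the abstract, with high probability and for dependent, nonstationary contexts. A polynomial-time variant has the same rate up to logarithms when the $D_t$ are supplied, as they are to PULSE-UCB. The variant is also optimal under an unknown uniform bound on $D_t$ (Theorem 4.2). Theorem 5.1 shows that the rate is minimax. Proposition 5.2 shows that it is out of reach for every algorithm that sees only imputed means.

| Method | Regret beyond $d\sqrt T$, up to logarithms | Requires |
|---|---|---|
| PULSE-UCB | $d^{3/2}\sqrt{T\sum D_t}$ | known errors |
| Weighted variant in YZG | $d^{3/2}\sum\sqrt{D_t}$ | known budget |
| He et al. (2022) | $d\sum\sqrt{D_t}$ | known budget |
| Foster et al. (2020) | $\sqrt{dT\sum D_t}$ | |
| Liu et al. (2024) | $\sqrt d\sum\sqrt{D_t}$ | known budget, fixed features |
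| **Theorems 4.1 and 5.1** | $B\sum\sqrt{D_t}+\sqrt d\sum D_t$ | |

The table assumes $D_t\le1$ and grants the three general-purpose methods a reward misspecification of $O(\sqrt{D_t})$. As an example, take $B=1$ and $D_t\le1/d$. Every earlier method in the table has worst-case regret $\Omega(T/\sqrt{\log T})$ by Proposition 5.2. Ours is $\tilde O(d\sqrt T)+O(T/\sqrt d)$.

### 1.1 Related works

**Bandits with partially observed contexts.** Kirschner and Krause (2019) treat a hidden context with known distribution, which is the case $D_t=0$. Guo et al. (2024) consider noisy predictions of the context. Hu and Simchi-Levi (2025) use pretrained models for missing covariates with i.i.d. contexts. Our model and error measure come from YZG.

**Misspecification and corruption.** The $\sqrt d$ barrier rests on nearly orthogonal features (Du et al., 2020; Lattimore et al., 2020), which our lower bounds also use. The closest upper bounds are listed in the table. Maran and Szepesvári (2026) reduce amplification for kernels with suitable spectral structure. We place no such condition on the features and use the origin of the error instead.

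**Connections to broader areas.** Designing estimators and experiments against a structured departure from linearity is a classical idea (Sacks and Ylvisaker, 1978; DuMouchel and Jones, 1994). Our design iteration and its analysis adapt Cohen et al. (2019). GLS-EW builds on EXP4 (Auer et al., 2002), with linear reward estimates as in Bubeck et al. (2012), a variance bonus as in Beygelzimer et al. (2011), and truncation in the spirit of Catoni (2012). The polynomial-time variant uses nested filters (Auer, 2002) and geometrically sampled levels (Lykouris et al., 2018).

**Notation.** For a positive semidefinite matrix $J$, let $\|u\|_J^2=u^\top Ju$, and let $J^\dagger$ be its pseudoinverse. $\mathbb E_\nu$ averages over an action drawn from $\nu$. The symbol $\tilde O$ hides logarithms of $d$, $T$ and $1/\delta$. Throughout, $L=\log_2(4T)$ and $n=\lceil L\rceil$.

## 2 PROBLEM SETUP

The action set $\mathcal A$ has finite size $K$, which does not enter our regret bounds. Each round $t=1,\dots,T$ has two steps.

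**(a) Context generation.** An exogenous process produces a latent context $Y_t$ and an observation $S_t$. The learner sees only $S_t$.

**(b) Action and reward.** Using fresh independent randomness $U_t$, the learner chooses $A_t$ and receives
$$R_t=\theta^{\star\top}\Phi(Y_t,A_t)+\eta_t .$$
The map $\Phi$ is known and $\theta^\star\in\mathbb R^d$ is unknown.

Let $\mathcal F_t=\sigma(S_{1:t},Y_{1:t-1},\eta_{1:t-1},U_{1:t-1})$ and $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_t]$. We use the conditions on which the analysis of YZG rests.

**Assumption 2.1.** We have $\|\theta^\star\|_2\le1$, and $\|\Phi(y,a)\|_\infty\le1$ and $\|\Phi(y,a)\|_2\le B$ for all $y,a$. Almost surely, $|R_t|\le1$, $\max_a|\theta^{\star\top}\Phi(Y_t,a)|\le1$, and $\mathbb E[\eta_t\mid\mathcal F_t,U_t,Y_t]=0$.

Since $\|\Phi\|_2\le\sqrt d$ always holds, we take $1\le B\le\sqrt d$.

**Assumption 2.2.** For all $t$ and $a$, $\mathbb E_t[\Phi(Y_t,a)]=\mathbb E[\Phi(Y_t,a)\mid S_{1:t}]$.

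Let $P_t$ be the law of $Y_t$ given $S_{1:t}$. The auxiliary data reach the learner through a pretrained model $\hat p$, which outputs an estimate $\hat P_t$ of this law. The model is arbitrary and is held fixed. Its error is
$$D_t=\tfrac12\mathrm{KL}(P_t\,\|\,\hat P_t),\qquad \bar D_t=\min\{D_t,1\}.$$

Put $\mu_t(a)=\theta^{\star\top}\mathbb E_{P_t}\Phi(Y,a)\in[-1,1]$. The two assumptions give $\mathbb E[R_t\mid\mathcal F_t,U_t]=\mu_t(A_t)$. The regret is
$$\mathcal R_T=\sum_{t=1}^T\Big(\max_a\mu_t(a)-\mu_t(A_t)\Big).$$

**Remark 2.1 (The benchmark).** YZG state their theorem against an oracle that sees $Y_t$. Expected regret against that oracle equals
$$\mathbb E\mathcal R_T+\sum_t\mathbb E\Big[\max_a\theta^{\star\top}\Phi(Y_t,a)-\max_a\mu_t(a)\Big].$$
No policy affects the second term, and it can be linear even when $D_t=0$. For example, it equals $T$ if $S_t$ is constant, the $Y_t$ are independent fair signs, $\mathcal A=\{\pm1\}$, $\Phi(y,a)=ay$ and $\theta^\star=1$. Their proof applies an imputation bound for fixed actions to the oracle's action, which is valid when the oracle sees only $S_{1:t}$. We therefore read their theorem as a bound on $\mathcal R_T$.

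## 3 THE GLS-EW ALGORITHM

At round $t$ we take two objects from $\hat p$. The first is the imputed mean $x_a=\mathbb E_{\hat P_t}\Phi(Y,a)$, also used by PULSE-UCB. The second is a family of vectors $m_a\in\mathbb R^K$ satisfying
$$m_a^\top m_b=\frac d{B^2}\,\mathbb E_{\hat P_t}\big[\Phi(Y,a)^\top\Phi(Y,b)\big],\tag{3.1}$$
obtained by factoring this Gram matrix. Note that $\|m_a\|_2^2\le d$. Like YZG, we assume that expectations under $\hat p$ can be evaluated. We omit the index $t$ within a round.

For a distribution $\nu$ on $\mathcal A$, regress $x$ on $m$ with a unit ridge penalty:
$$G_\nu=\mathbb E_\nu[xm^\top]\big(I+\mathbb E_\nu[mm^\top]\big)^{-1},\qquad r_\nu(a)=x_a-G_\nu m_a .$$
Define the information matrix and the leverage by
$$J_\nu=\mathbb E_\nu[r_\nu r_\nu^\top]+G_\nu G_\nu^\top,\qquad \ell_\nu(a)=\sup\{(u^\top x_a)^2:\|u\|_{J_\nu}\le1\}.$$
Thus $\ell_\nu(a)=x_a^\top J_\nu^\dagger x_a$ if $x_a$ is in the range of $J_\nu$, and $\ell_\nu(a)=\infty$ otherwise. These are the quantities of generalized least squares (GLS) when the imputation error is treated as a random effect with covariance (3.1).

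For nonempty $\mathcal B\subseteq\mathcal A$, the routine $\mathrm{Design}(\mathcal B)$ starts from the uniform distribution $\nu^1$ on $\{a\in\mathcal B:x_a\ne0\}$. It iterates $\nu^{i+1}(a)\propto\nu^i(a)\ell_{\nu^i}(a)$ and returns the average of the first $\lceil\log_2(2K)\rceil$ iterates. If all $x_a$ vanish on $\mathcal B$, it returns any distribution on $\mathcal B$.

The algorithm runs exponential weights (EW) over greedy policies. It splits the proposed actions into layers, so that each action is estimated from a distribution under which its leverage is small.

---

**Algorithm 1: GLS-EW**

*Input:* $\hat p$, $T$, $B$, $\delta$. Set
$$\Lambda=d\log(3BT)+\log(3/\delta),\qquad\gamma=\Lambda/T,\qquad\lambda=\sqrt{\gamma/(16dL)}.$$
If $\gamma>1/2$, play arbitrarily. Otherwise let $\Theta$ be a $1/(BT)$-net of the unit ball with $|\Theta|\le(3BT)^d$, and set $W_1(\theta)=1/|\Theta|$. At each round $t$:

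1. For $\theta\in\Theta$, fix $a_t(\theta)\in\arg\max_a\theta^\top x_a$. Let $\pi_t$ be the law of $a_t(\theta)$ when $\theta$ is drawn proportionally to $W_t$.
2. Start with $k=1$ and $\mathcal B_1=\operatorname{supp}\pi_t$. While $\pi_t(\mathcal B_k)\ge\gamma$, set
$$c_k=\pi_t(\mathcal B_k),\quad\nu_k=\pi_t(\cdot\mid\mathcal B_k),\quad\mathcal C_k=\{a\in\mathcal B_k:\ell_{\nu_k}(a)\le8d\},\quad\mathcal B_{k+1}=\mathcal B_k\setminus\mathcal C_k,$$
and increase $k$.
3. At the exit index $k^*$, set $c_{k^*}=\gamma$, $\nu_{k^*}=\mathrm{Design}(\mathcal A)$ and $\mathcal C_{k^*}=\mathcal B_{k^*}$.
4. Play $A_t\sim p_t=(1-\gamma)\pi_t+\gamma\nu_{k^*}$ and observe $R_t$.
5. For $k\le k^*$ and $a\in\mathcal C_k$, set
$$\hat R_t(a)=\frac{\nu_k(A_t)}{p_t(A_t)}\,x_a^\top J_{\nu_k}^\dagger r_{\nu_k}(A_t)\,R_t,\qquad v_t(a)=\frac{16d}{c_k}.$$
6. Let $X_t(a)=\mathrm{clip}(\lambda\hat R_t(a))+\lambda^2v_t(a)$, where clip truncates to $[-1,1]$. Update $W_{t+1}(\theta)=W_t(\theta)\exp(X_t(a_t(\theta)))$.

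---

## 4 REGRET ANALYSIS

Section 4.1 bounds the bias of the GLS estimates. Section 4.2 states the regret guarantees, and Section 4.3 converts them into requirements on the auxiliary data.

### 4.1 Characterizing imputation error

Write
$$H_t^2=\int\Big(\sqrt{dP_t}-\sqrt{d\hat P_t}\Big)^2,\qquad\chi_t^2=\chi^2(P_t\|\hat P_t),\qquad\zeta_t=\max_a|\mu_t(a)-\theta^{\star\top}x_a|,$$
and define
$$\varepsilon_t=\min\big\{2BH_t+\sqrt d\,H_t^2,\ \ B\chi_t,\ \ \sqrt d\,\zeta_t\big\}.$$
The standard inequality $H_t^2\le\min\{\mathrm{KL}(P_t\|\hat P_t),2\}$ gives
$$\varepsilon_t\le3B\sqrt{\bar D_t}+2\sqrt d\,\bar D_t.\tag{4.1}$$
The first lemma controls linear combinations of the errors of different actions.

**Lemma 4.1.** For every $w\in\mathbb R^{\mathcal A}$,
$$\Big|\sum_aw_a\big(\mu_t(a)-\theta^{\star\top}x_a\big)\Big|\le\frac{\varepsilon_t}{\sqrt d}\max\Big\{\|w\|_1,\ \Big\|\sum_aw_am_a\Big\|_2\Big\}.$$
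In particular, $\zeta_t\le\varepsilon_t$.

GLS keeps both norms on the right small, while its leverages remain of order $d$.

**Lemma 4.2.** For every distribution $\nu$ on $\mathcal A$ and every nonempty $\mathcal B\subseteq\mathcal A$:

(a) $J_\nu=\mathbb E_\nu[r_\nu x^\top]$ and $J_\nu\preceq B^2I$.

(b) $\mathbb E_\nu[r_\nu\mu_t]=J_\nu(\theta^\star+h_\nu)$ for a vector $h_\nu$ with $\|h_\nu\|_{J_\nu}\le\varepsilon_t/\sqrt d$.

(c) $\mathbb E_\nu[\ell_\nu]\le4d$.

(d) If $\nu=\mathrm{Design}(\mathcal B)$, then $\ell_\nu(a)\le8d$ for all $a\in\mathcal B$.

Both lemmas are proved in Appendix A.

### 4.2 Regret under general context distributions

The following is our main result. Its proof is in Appendix B.

**Theorem 4.1.** Let Assumptions 2.1 and 2.2 hold, and let $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathcal R_T\le40\sqrt{dL\Lambda T}+8\sum_{t=1}^T\varepsilon_t .$$
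Consequently,
$$\mathcal R_T\le\tilde O(d\sqrt T)+24B\sum_{t=1}^T\sqrt{\bar D_t}+16\sqrt d\sum_{t=1}^T\bar D_t .$$

**Remark 4.1.** The last two terms total at most $40\sqrt{dT\sum_tD_t}$. They therefore improve the imputation term of PULSE-UCB by a factor of order $d$ in all cases. The factor is of order at least $d^{3/2}/B$ when all $D_t\le B^2/d$. Because $\varepsilon_t\le\sqrt d\,\zeta_t$, nothing is lost if the means are more accurate than $D_t$ suggests. Because $\varepsilon_t\le B\chi_t$, the second-order term disappears when error is measured in $\chi^2$.

Algorithm 1 stores exponentially many weights. Appendix C gives a variant, GLS-Filter, that uses $\mathrm{poly}(K,d,\log T)$ arithmetic operations per round. It accepts an optional guess $g_t\ge0$ of $\varepsilon_t$, chosen after $S_t$ is seen. The guess need not be correct.

**Theorem 4.2.** Let Assumptions 2.1 and 2.2 hold. Put
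$$\tau_t=d\sqrt{L/T}+g_t,\qquad\Gamma_1=\mathbb E\sum_t\tau_t,\qquad\Gamma_2=\mathbb E\sum_t\varepsilon_t^2/\tau_t .$$
Then GLS-Filter satisfies $\mathbb E\mathcal R_T\le272\,n\Gamma_1+202\sqrt{\Gamma_1\Gamma_2}$. In particular:

(i) If $g_t$ is the right side of (4.1), then $\mathbb E\mathcal R_T=\tilde O\big(d\sqrt T+B\,\mathbb E\sum_t\sqrt{\bar D_t}+\sqrt d\,\mathbb E\sum_t\bar D_t\big)$.

(ii) If $g_t=0$, then $\mathbb E\mathcal R_T\le\tilde O(d\sqrt T)+202\sqrt{T\,\mathbb E\sum_t\varepsilon_t^2}$. If also $D_t\le D$ for an unknown $D$, the last term is $O\big(T(B\sqrt D+\sqrt d\,D)\big)$.

### 4.3 Application of Theorem 4.1

Suppose that $\hat p$ is trained on independent auxiliary data and that $\mathbb ED_t\le\delta_0^2$ for all $t$, where the expectation includes those data. Apply Theorem 4.1 conditionally on the data with $\delta=1/(2T)$, and then use Jensen's inequality. This gives
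$$\mathbb E\mathcal R_T\le\tilde O(d\sqrt T)+24B\delta_0T+16\sqrt d\,\delta_0^2T.$$
YZG derive such error bounds in the proofs of their Propositions 4.1 and 4.2. The resulting imputation term there is $\tilde O(d^{3/2}\delta_0T)$.

**Linear model.** Their first example has $N$ trajectories of length $T_0$, observed dimension $d_S$, and $m_0$ lags. Here $\delta_0^2\asymp m_0d_S/(NT_0)$, so our imputation cost per round is of order
$$B\sqrt{\frac{m_0d_S}{NT_0}}+\frac{\sqrt d\,m_0d_S}{NT_0}.$$

**Nonparametric model.** Their second example has a $\beta$-Hölder regression function and $\delta_0\asymp N^{-\beta/(2\beta+d_S)}$. An imputation cost of $\epsilon$ per round is now guaranteed once
$$N\gtrsim\max\big\{B/\epsilon,\ d^{1/4}/\sqrt\epsilon\big\}^{2+d_S/\beta}.$$
The bound for PULSE-UCB requires $N\gtrsim(d^{3/2}/\epsilon)^{2+d_S/\beta}$.

## 5 LOWER BOUNDS

Let $\mathfrak M(C_1,C_2)$ be the class of instances that satisfy Assumptions 2.1 and 2.2 and, almost surely,
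$$\sum_t\sqrt{\bar D_t}\le C_1,\qquad\sum_t\bar D_t\le C_2 .$$
The learner knows $\mathcal A$, $\Phi$, $\hat p$ and both budgets. Since $\sum\bar D_t\le\sum\sqrt{\bar D_t}\le\sqrt{T\sum\bar D_t}$, it suffices to consider $C_2\le C_1\le\sqrt{TC_2}$.

The constructions for the imputation terms hide one good action among fewer than $8T$ actions. The imputation error cancels all the information that other actions carry about it. For the term $\sqrt dC_2$, the error is concentrated on a rare latent state. For the term $BC_1$, it is a small tilt of the density. The difficulty in that case is to amplify the tilt by $B$ while keeping every reward in $[-1,1]$. We do this by indexing the latent variables by the nodes of a binary tree.

**Theorem 5.1.** There is an absolute constant $c>0$ with the following property. Let $d,T\ge1$, $1\le B\le\sqrt d$ and $0<C_2\le C_1\le\sqrt{TC_2}$. For every policy, some instance in $\mathfrak M(C_1,C_2)$ has
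$$\mathbb E\mathcal R_T\ge\frac c{n^2}\min\big\{T,\ d\sqrt T+BC_1+\sqrt d\,C_2\big\}.$$
If $C_1=T\sqrt D$ and $C_2=TD$, the instance can be chosen with $D_t\le D$ for all $t$.

Theorems 4.1 and 5.1, with the trivial bound $\mathcal R_T\le2T$, determine the minimax regret up to logarithms.

Call a policy *mean-only* if it accesses $\hat p$ only through the vectors $x_a$ and the numbers $D_t$. The next result transfers the construction of Lattimore et al. (2020) to such policies.

**Proposition 5.2.** Let $B=1$ and $0<D\le1$. For every mean-only policy, some instance with $D_t\le D$ for all $t$ has
$$\mathbb E\mathcal R_T\ge\frac{3T}{16\sqrt n}\min\{1,\sqrt{dD}\}.$$

Both proofs are in Appendix D.

**Discussion and future directions.** In the worst case, a KL error $D$ costs about $\min\{1,B\sqrt D+\sqrt dD\}$ per round. The dominant term changes at $D\approx B^2/d$. These rates are minimax over all finite action sets, and smaller rates can be possible with few actions. We do not know whether the full guarantee of Theorem 4.1, with unknown and uneven errors, is attainable in polynomial time.

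## Appendix A: Proof of Lemmas 4.1 and 4.2

**Proof of Lemma 4.1.** Let $g(y)=\sum_aw_a\theta^{\star\top}\Phi(y,a)$. Let $f$ and $\hat f$ be densities of $P_t$ and $\hat P_t$ with respect to a common measure. We must bound $|\int g(f-\hat f)|$. Assumption 2.1 and (3.1) give
$$|g|\le\|w\|_1\quad P_t\text{-a.s.},\qquad\|g\|_{L^2(\hat P_t)}\le\frac B{\sqrt d}\Big\|\sum_aw_am_a\Big\|_2 .$$

Put $s=\sqrt f-\sqrt{\hat f}$, so that $f-\hat f=2\sqrt{\hat f}\,s+s^2$. Then
$$|f-\hat f|\le2\sqrt{\hat f}\,|s|+s^2\,\mathbf 1\{f>0\},$$
because where $f=0$ this reads $\hat f\le2\hat f$. By Cauchy–Schwarz,
$$\Big|\int g(f-\hat f)\Big|\le2H_t\|g\|_{L^2(\hat P_t)}+H_t^2\|w\|_1 .$$

When $\chi_t<\infty$, Cauchy–Schwarz also gives the bound $\chi_t\|g\|_{L^2(\hat P_t)}$. The bound $\zeta_t\|w\|_1$ is immediate. These three bounds correspond to the three terms in $\varepsilon_t$. For the last claim, take $w$ to be a coordinate vector and use $\|m_a\|_2\le\sqrt d$. ∎

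**Proof of Lemma 4.2.** We omit the subscript $\nu$ in (a)–(c).

(a) The definition of $G$ gives $\mathbb E[rm^\top]=G$. Hence $\mathbb E[rx^\top]=\mathbb E[rr^\top]+GG^\top=J$. Moreover,
$$u^\top Ju=\min_z\Big\{\mathbb E(u^\top x-z^\top m)^2+\|z\|_2^2\Big\},\tag{A.1}$$
since the minimizer is $z=G^\top u$. Taking $z=0$ shows that $J\preceq\mathbb E[xx^\top]\preceq B^2I$.

(b) Let $y=\mathbb E[r\mu_t]-J\theta^\star$. Fix $u$ and put $w_a=\nu(a)\,u^\top r(a)$. By (a),
$$u^\top y=\sum_aw_a\big(\mu_t(a)-\theta^{\star\top}x_a\big).$$
We also have
$$\|w\|_1^2\le\mathbb E(u^\top r)^2\le\|u\|_J^2,\qquad\Big\|\sum_aw_am_a\Big\|_2=\|G^\top u\|_2\le\|u\|_J .$$
Lemma 4.1 now gives $|u^\top y|\le\varepsilon_t\|u\|_J/\sqrt d$ for every $u$. Thus $y$ is orthogonal to $\ker J$, and $y=Jh$ with $h=J^\dagger y$. Taking $u=h$ proves the bound on $\|h\|_J$.

(c) If $\nu(a)>0$, then $r(a)$ is in the range of $J$, and
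$$|u^\top x_a|\le|u^\top r(a)|+\|G^\top u\|_2\|m_a\|_2\le\big(\|r(a)\|_{J^\dagger}+\sqrt d\big)\|u\|_J .$$
Therefore $\mathbb E[\ell]\le2\operatorname{tr}(J^\dagger\mathbb E[rr^\top])+2d\le4d$.

(d) If $x_a=0$, its leverage is zero. Otherwise
$$1/\ell_\nu(a)=\inf\{u^\top J_\nu u:u^\top x_a=1\}.$$
By (A.1), this is an infimum of affine functions of $\nu$, so it is concave in $\nu$.

Leverages on the support of $\nu^1$ are positive and finite, so all iterates have the same support. By (c), $\nu^{i+1}(a)\ge\nu^i(a)\ell_{\nu^i}(a)/(4d)$. With $i_0=\lceil\log_2(2K)\rceil$, it follows that
$$1\ge\nu^{i_0+1}(a)\ge\frac1K\prod_{i\le i_0}\frac{\ell_{\nu^i}(a)}{4d}.$$
The geometric mean of these leverages is thus at most $8d$. By concavity and the AM–GM inequality, the average $\bar\nu$ of the iterates satisfies $1/\ell_{\bar\nu}(a)\ge1/(8d)$. ∎

## Appendix B: Proof of Theorem 4.1

If $\gamma>1/2$, the claim follows from $\mathcal R_T\le2T$. Assume from now on that $1/T\le\gamma\le1/2$. We bound the moments of the reward estimates, compare the learner with one policy in the net, and then return to the true rewards.

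**Step 1: layers.** Lemma 4.2(c) and Markov's inequality give $\pi_t(\mathcal B_{k+1})\le\pi_t(\mathcal B_k)/2$. Since $\gamma\ge1/T$, we have $k^*\le L$.

Every $a\in\mathcal C_k$ satisfies $\ell_{\nu_k}(a)\le8d$. For $k=k^*$ this is Lemma 4.2(d). By construction, $p_t\ge c_k\nu_k/2$ and $c_k\ge\max\{\gamma,\pi_t(\mathcal C_k)\}$ for every $k$. Hence
$$\lambda^2v_t(a)\le1,\qquad\lambda^2\sum_a\pi_t(a)v_t(a)\le16dL\lambda^2=\gamma.\tag{B.1}$$

**Step 2: moments.** Fix $a\in\mathcal C_k$ and let $\tilde\mu_t(a)=\mathbb E_t\hat R_t(a)$. The vector $x_a$ is in the range of $J_{\nu_k}$, so Lemma 4.2(b) gives $\tilde\mu_t(a)=x_a^\top(\theta^\star+h_{\nu_k})$. Thus
$$|\tilde\mu_t(a)-\theta^{\star\top}x_a|\le\sqrt{8d}\cdot\varepsilon_t/\sqrt d\le3\varepsilon_t.\tag{B.2}$$
Since $|R_t|\le1$ and $\mathbb E_{\nu_k}[r_{\nu_k}r_{\nu_k}^\top]\preceq J_{\nu_k}$, we also have
$$\mathbb E_t\hat R_t(a)^2\le\frac2{c_k}\,\ell_{\nu_k}(a)\le v_t(a).$$

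For all real $z$, $e^{\mathrm{clip}(z)}\le1+z+z^2$. This is standard on $[-1,1]$. The right side is at least $3$ for $z>1$ and at least $1$ for $z<-1$.

Write $s=\lambda^2v_t(a)\le1$, and note that $|\lambda\tilde\mu_t(a)|\le\sqrt s\le1$. Since clip is odd and $e^s\le1+2s$,
$$\mathbb E_te^{-X_t(a)}\le e^{-s}\big(1-\lambda\tilde\mu_t(a)+s\big)\le e^{-\lambda\tilde\mu_t(a)},\tag{B.3}$$
$$\mathbb E_te^{X_t(a)}\le(1+2s)\big(1+\lambda\tilde\mu_t(a)+s\big)\le1+\lambda\tilde\mu_t(a)+7s.\tag{B.4}$$

**Step 3: weights.** Choose $\bar\theta\in\Theta$ within $1/(BT)$ of $\theta^\star$, and put $\bar a_t=a_t(\bar\theta)$. This action is $\mathcal F_t$-measurable and belongs to $\operatorname{supp}\pi_t$.

By (B.3), the products of the factors $\exp(\lambda\tilde\mu_t(\bar a_t)-X_t(\bar a_t))$ form a supermartingale. By Markov's inequality, with probability at least $1-\delta/3$,
$$\sum_tX_t(\bar a_t)\ge\lambda\sum_t\tilde\mu_t(\bar a_t)-\log(3/\delta).$$

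Let $Z_t=\sum_\theta W_t(\theta)$. Then $Z_1=1$ and $Z_{t+1}/Z_t=\sum_a\pi_t(a)e^{X_t(a)}$. By (B.1) and (B.4),
$$\mathbb E_t[Z_{t+1}/Z_t]\le\exp\big(\lambda\langle\pi_t,\tilde\mu_t\rangle+7\gamma\big).$$
The same supermartingale argument shows that, with probability at least $1-\delta/3$,
$$\log Z_{T+1}\le\lambda\sum_t\langle\pi_t,\tilde\mu_t\rangle+7\Lambda+\log(3/\delta).$$
Finally, $\log Z_{T+1}\ge\sum_tX_t(\bar a_t)-\log|\Theta|$. On the two events together,
$$\sum_t\big(\tilde\mu_t(\bar a_t)-\langle\pi_t,\tilde\mu_t\rangle\big)\le\frac{9\Lambda}\lambda=36\sqrt{dL\Lambda T}.\tag{B.5}$$

**Step 4: true rewards.** The choice of $\bar\theta$ gives $\theta^{\star\top}x_{\bar a_t}\ge\max_a\theta^{\star\top}x_a-2/T$. Using $\zeta_t\le\varepsilon_t$ and (B.2), we obtain
$$\max_a\mu_t(a)\le\tilde\mu_t(\bar a_t)+4\varepsilon_t+\frac2T,\qquad\langle\pi_t,\tilde\mu_t\rangle\le\langle p_t,\mu_t\rangle+4\varepsilon_t+2\gamma .$$
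By the Azuma–Hoeffding inequality, with probability at least $1-\delta/3$,
$$\sum_t\big(\langle p_t,\mu_t\rangle-\mu_t(A_t)\big)\le\sqrt{2\Lambda T}.$$
Combining these bounds with (B.5) yields
$$\mathcal R_T\le36\sqrt{dL\Lambda T}+2+2\Lambda+\sqrt{2\Lambda T}+8\sum_t\varepsilon_t .$$
Since $2\le2\Lambda\le\sqrt{2\Lambda T}\le\sqrt{dL\Lambda T}$, the first claim follows. The second follows from (4.1). ∎

## Appendix C: A Polynomial-Time Variant

### C.1 Algorithm design

Put $\tau=d\sqrt{L/T}$, $\tau_t=\tau+g_t$ and $\omega_t=\tau/\tau_t$. GLS-Filter has levels $j=1,\dots,n$, with sampling probabilities $q_j=2^{-j}/(1-2^{-n})$. It starts from $V_{1,j}=dI$ and $z_{1,j}=0$. At round $t$:

1. Set $\hat\theta_{t,j}=V_{t,j}^{-1}z_{t,j}$ and $\mathcal A_{t,n}=\mathcal A$. For $j=n,\dots,2$, set
$$\mathcal A_{t,j-1}=\Big\{a\in\mathcal A_{t,j}:\max_{b\in\mathcal A_{t,j}}\hat\theta_{t,j}^\top(x_b-x_a)\le2^j\tau_t\Big\}.$$
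2. Compute $\nu_{t,j}=\mathrm{Design}(\mathcal A_{t,j})$ for every $j$. Draw $j_t\sim q$ and play $A_t\sim\nu_{t,j_t}$.
3. For every $j$, update
$$V_{t+1,j}=V_{t,j}+\omega_tJ_{\nu_{t,j}},\qquad z_{t+1,j}=z_{t,j}+\frac{\omega_t\mathbf 1\{j_t=j\}}{q_j}\,r_{\nu_{t,j}}(A_t)R_t .$$

A round uses $O(n\log(2K))$ operations on matrices of order at most $K+d$.

### C.2 Proof of Theorem 4.2

**Step 1: estimation at one level.** Fix $j$ and omit it from the subscripts. Let $u_t=\hat\theta_t-\theta^\star$, $M_t=\omega_tJ_{\nu_t}$ and $h_t=h_{\nu_t}$. Lemma 4.2 gives $M_t\preceq dI\preceq V_t$ and
$$V_{t+1}u_{t+1}=V_tu_t+M_th_t+\xi_t,\qquad\mathbb E_t\xi_t=0,\qquad\mathbb E_t[\xi_t\xi_t^\top]\preceq2^jM_t .$$

For $V\succ0$ and $0\preceq M\preceq V$, completing the square gives
$$\|u\|_V^2+\|h\|_M^2-\|Vu+Mh\|^2_{(V+M)^{-1}}=\min_y\big\{\|y-u\|_V^2+\|y-h\|_M^2\big\}.$$
The right side is at least $\frac12\|u-h\|_M^2\ge\frac14\|u\|_M^2-\frac12\|h\|_M^2$. Since $V_{t+1}$ is $\mathcal F_t$-measurable, it follows that
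$$\mathbb E_t\|u_{t+1}\|_{V_{t+1}}^2\le\|u_t\|_{V_t}^2-\tfrac14\|u_t\|_{M_t}^2+\frac{3\omega_t\varepsilon_t^2}{2d}+2^j\operatorname{tr}(V_{t+1}^{-1}M_t).$$
We have $\|u_1\|_{V_1}^2\le d$. Concavity of $\log\det$ gives
$$\sum_t\operatorname{tr}(V_{t+1}^{-1}M_t)\le\log\frac{\det V_{T+1}}{\det V_1}\le d\log(1+T)\le dL.$$
Summing over $t$ therefore yields
$$\mathbb E\sum_t\|u_t\|_{M_t}^2\le8\cdot2^jdL+\frac6d\,\mathbb E\sum_t\omega_t\varepsilon_t^2 .$$

Let $e_{t,j}=\max_{a\in\mathcal A_{t,j}}|u_t^\top x_a|$. By Lemma 4.2(d), $\omega_te_{t,j}^2\le8d\|u_t\|_{M_t}^2$. Multiply the last display by $8d/(2^j\tau)$ and use $d^2L/\tau=T\tau\le\Gamma_1$. This gives
$$\mathbb E\sum_t\frac{e_{t,j}^2}{2^j\tau_t}\le64\Gamma_1+48\cdot2^{-j}\Gamma_2.\tag{C.1}$$

**Step 2: loss from filtering.** Fix $t$. Write $\sigma_j=2^j\tau_t$, $e_j=e_{t,j}$ and $F_j=\max_{a\in\mathcal A_{t,j}}\theta^{\star\top}x_a$.

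The empirical maximizer survives filter $j$, so $F_j-F_{j-1}\le2e_j$. If $2e_j\le\sigma_j$, an action attaining $F_j$ also survives, and the difference is zero. In either case,
$$F_j-F_{j-1}\le4e_j^2/\sigma_j .$$
Every $a\in\mathcal A_{t,j-1}$ also satisfies
$$F_j-\theta^{\star\top}x_a\le\sigma_j+2e_j\le2\sigma_j+e_j^2/\sigma_j.$$
Telescoping and using $\zeta_t\le\varepsilon_t$, we find for $i<n$ and $a\in\mathcal A_{t,i}$ that
$$\max_b\mu_t(b)-\mu_t(a)\le4\cdot2^i\tau_t+4\sum_{j>i}\frac{e_j^2}{\sigma_j}+2\varepsilon_t .\tag{C.2}$$
For $i\ge n$, (C.2) holds for every action, because $2^n\tau\ge1$.

**Step 3: choosing a level in the analysis.** Fix an integer $k\ge1$ and apply (C.2) to $A_t$ with $i=\max\{k,j_t\}$. We have $\mathbb E_t2^i\le2^k+2n$, and $\mathbb E\sum_t\varepsilon_t\le\sqrt{\Gamma_1\Gamma_2}$ by Cauchy–Schwarz. By (C.1),
$$\mathbb E\mathcal R_T\le4(2^k+2n)\Gamma_1+256n\Gamma_1+192\cdot2^{-k}\Gamma_2+2\sqrt{\Gamma_1\Gamma_2}.$$
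Choose the least $k\ge1$ with $2^k\ge\sqrt{\Gamma_2/\Gamma_1}$. Then $2^k\le2+2\sqrt{\Gamma_2/\Gamma_1}$, which gives the stated bound. In case (i), $\Gamma_2\le\Gamma_1$. In case (ii), $\Gamma_1\Gamma_2=T\,\mathbb E\sum_t\varepsilon_t^2$. ∎

## Appendix D: Proof of the Lower Bounds

### D.1 Setup

In every instance below, $S_t$ is constant and the $Y_t$ are independent. The reward $R_t\in\{\pm1\}$ is drawn with conditional mean $\theta^{\star\top}\Phi(Y_t,A_t)$. Assumption 2.2 and the condition on the noise then hold. Dividing $\theta^\star$ and the rewards by $3$ would also keep every potential reward $\theta^{\star\top}\Phi(Y_t,a)+\eta_t$ in $[-1,1]$, as in the formulation of YZG.

Except in Step 1 below, $\mathcal A=\{\pm1\}^n$, so $4T\le K<8T$. We use three facts.

**Fact 1.** Suppose that $b$ is uniform on $\mathcal A$ and that the learner's inputs do not depend on $b$. Suppose that, given $b$, the past and $A_t$, the reward is a sign with mean $\Delta\mathbf 1\{A_t=b\}$. Then $\mathbb E\sum_t\Delta\mathbf 1\{A_t\ne b\}\ge3\Delta T/4$.

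To see this, couple the interaction with one in which all rewards are fair signs. The two agree until $b$ is first played. The second interaction is independent of $b$ and visits at most $T$ actions. Thus $b$ is played with probability at most $T/K\le1/4$.

**Fact 2.** For every $d_0\ge1$ there are vectors $v_a\in\{\pm d_0^{-1/2}\}^{d_0}$ with $|v_a^\top v_b|\le2\sqrt{n/d_0}$ for all $a\ne b$.

For independent uniform vectors, Hoeffding's inequality bounds the failure probability of each pair by $2e^{-2n}$. The union bound over pairs is at most $4^ne^{-2n}<1$.

**Fact 3.** If $|dP_t/d\hat P_t-1|\le\epsilon$, then $D_t\le\chi_t^2/2\le\epsilon^2$. If this holds for all $t$ with $\epsilon\le C_1/T$, both budgets are met, because $C_1^2/T\le C_2$. Note also that $C_1\le T$.

### D.2 Proof of Theorem 5.1

It suffices to prove the bound for each of the three terms separately, capped at $T$.

**Step 1: the term $d\sqrt T$.** This is the standard hypercube argument. Take $\mathcal A=\{\pm1\}^d$, $\Phi(y,a)=a/\sqrt d$ and $D_t=0$. Let $\theta^\star=\Delta s/\sqrt d$, where $s\in\{\pm1\}^d$ and $\Delta=\frac14\min\{1,d/\sqrt T\}$.

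The KL divergence between signs with means $\mu$ and $\mu'$ is at most $(\mu-\mu')^2/(1-\mu'^2)$. Flipping one coordinate of $s$ therefore changes the law of the history by at most $\frac{16}{15}T(2\Delta/d)^2\le\frac13$ in KL. By Pinsker's inequality, the total variation distance is at most $1/2$.

For uniform $s$, it follows that $\Pr(A_{t,i}\ne s_i)\ge1/4$ for all $t$ and $i$. Each such mistake costs $2\Delta/d$. The average regret is thus at least $\Delta T/2=\frac18\min\{T,d\sqrt T\}$.

**Step 2: the imputation terms when $d<64n$.** Let $Y=(\xi_a)_{a\in\mathcal A}$ consist of independent fair signs under $\hat P_t$. Put $\Phi(Y,a)=\xi_ae_1$ and $\theta^\star=e_1$. In instance $b$, let $P_t$ have density $1+\epsilon\xi_b$ with respect to $\hat P_t$, where $\epsilon=C_1/T$.

Facts 1 and 3 give regret at least $3C_1/4$ on some admissible instance. This suffices, because $BC_1+\sqrt dC_2\le16\sqrt n\,C_1$. In the remaining steps, assume $d\ge64n$.

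**Step 3: the term $BC_1$.** Put
$$d_0=\Big\lfloor\frac d{2n}\Big\rfloor\ge\frac d{4n},\qquad\kappa=\frac B{8\sqrt n}\le\frac{\sqrt{d_0}}4,\qquad\epsilon=\min\Big\{\frac{C_1}T,\frac1B\Big\}.$$
Take $v_a\in\mathbb R^{d_0}$ from Fact 2. We work in $\mathbb R^{d_0}\otimes\mathbb R^{2n}$, padded with zeros to dimension $d$. The second factor has standard basis $e_{i,s}$, for $1\le i\le n$ and $s=\pm1$.

The latent context is $Y=(I,\xi)$. Under $\hat P_t$, the index $I$ is uniform on $\{1,\dots,n\}$. Independently, $\xi$ assigns an independent fair sign to each sign string of length less than $n$, including the empty string. Write $a_{<i}=(a_1,\dots,a_{i-1})$ and define
$$\Phi(Y,a)=\kappa\,v_a\otimes\Big(\frac\epsilon n(e_{1,+1}+e_{1,-1})-\xi_{a_{<I}}\,e_{I,-a_I}\Big).$$
Then $\|\Phi\|_2\le2\kappa\le B$ and $\|\Phi\|_\infty\le2\kappa/\sqrt{d_0}\le1$. Neither $\Phi$ nor $\hat P_t$ depends on the instance.

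Instance $b\in\mathcal A$ is given by
$$\theta^\star=v_b\otimes\frac1{\sqrt n}\sum_ie_{i,b_i},\qquad\frac{dP_t}{d\hat P_t}=1+\epsilon\,\xi_{b_{<I}}.$$
The parameter has unit norm, and Fact 3 verifies the budgets. We compute
$$\theta^{\star\top}\Phi(Y,a)=\frac\kappa{\sqrt n}\,v_a^\top v_b\Big(\frac\epsilon n-\xi_{a_{<I}}\mathbf 1\{a_I\ne b_I\}\Big).$$
For $a\ne b$, its absolute value is at most $4\kappa/\sqrt{d_0}\le1$. For $a=b$, it equals $\Delta:=B\epsilon/(8n^2)\le1$. Hence Assumption 2.1 holds.

Two distinct strings have exactly one first position of disagreement. Therefore
$$\mathbb E_{P_t}\big[\xi_{a_{<I}}\mathbf 1\{a_I\ne b_I\}\big]=\frac\epsilon n\sum_i\mathbf 1\{a_{<i}=b_{<i},\ a_i\ne b_i\}=\frac\epsilon n\mathbf 1\{a\ne b\}.$$
Thus $\mu_t(a)=\Delta\mathbf 1\{a=b\}$. By Fact 1, some instance has regret at least $\frac3{32n^2}\min\{BC_1,T\}$.

**Step 4: the term $\sqrt dC_2$.** Take $v_a\in\mathbb R^d$ from Fact 2, and put
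$$\rho=2\sqrt{\frac nd}\le\frac14,\qquad\alpha=\frac{C_2^2}{nC_1^2},\qquad q=\min\Big\{\frac{C_1^2}{8TC_2},\frac\rho\alpha\Big\},\qquad\Delta=\frac{q\alpha}{2\rho}.$$
Then $\alpha\le1$, $q\le1/8$ and $\Delta\le1/2$. The latent space is $\{0\}\cup(\mathcal A\times\{\pm1\})$, with features
$$\Phi(0,a)=\Delta v_a,\qquad\Phi((a',s),a)=\Delta v_a-\frac s{2\rho}\,(v_a^\top v_{a'})\,v_{a'}\,\mathbf 1\{a\ne a'\}.\tag{D.1}$$
All features have Euclidean norm at most $1$. The model $\hat P_t$ puts mass $1-\alpha$ on $0$ and mass $\alpha/(2K)$ on each other state.

An instance is indexed by $b\in\mathcal A$ and a set of rounds $\mathcal T$, and has $\theta^\star=v_b$. For $t\notin\mathcal T$, let $P_t=\hat P_t$. For $t\in\mathcal T$, let $P_t$ put mass $1-\alpha$ on $0$ and mass $\alpha$ on $(b,+1)$. In the latter rounds,
$$D_t=\tfrac\alpha2\log(2K)\le\alpha n=(C_2/C_1)^2 .$$
Both budgets hold whenever $|\mathcal T|\le8qT$, because $8qT\le C_1^2/C_2$. The mean rewards are
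$$\mu_t(a)=v_a^\top v_b\Big(\Delta-\frac\alpha{2\rho}\mathbf 1\{t\in\mathcal T\}\mathbf 1\{a\ne b\}\Big).$$

Let $Z(b,\mathcal T)$ be the expectation of $\sum_t(\mu_t(b)-\mu_t(A_t))$ in this instance. It is a lower bound on $\mathbb E\mathcal R_T$, and it is at most $2\Delta T+\alpha|\mathcal T|/2$.

Now draw $b$ uniformly, and include each round in $\mathcal T$ independently with probability $q$. The event $t\in\mathcal T$ is independent of $b$, the past and $A_t$. Given those variables, the reward therefore has mean $\Delta\mathbf 1\{A_t=b\}$. Fact 1 gives $\mathbb EZ\ge3\Delta T/4$.

By Markov's inequality, $\Pr(|\mathcal T|>8qT)\le1/8$. Hence
$$\mathbb E\big[Z\,\mathbf 1\{|\mathcal T|>8qT\}\big]\le\frac{\Delta T}4+\frac{\alpha qT}2=\Big(\frac14+\rho\Big)\Delta T\le\frac{\Delta T}2 .$$
Some instance within the budgets thus has
$$Z\ge\frac{\Delta T}4\ge\frac{\min\{\sqrt d\,C_2,\ T\}}{128\,n^{3/2}}.$$

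Finally, if $C_1=T\sqrt D$ and $C_2=TD$, then $(C_1/T)^2=(C_2/C_1)^2=D$. All the instances above then have $D_t\le D$. ∎

### D.3 Proof of Proposition 5.2

Take $v_a\in\mathbb R^d$ from Fact 2. Use the features (D.1) with
$$\rho=2\sqrt{n/d},\qquad\epsilon=\min\{\sqrt D,\rho\},\qquad\Delta=\epsilon/(2\rho).$$
Their norms are at most $1$ for every $d$.

In instance $b$, let $\theta^\star=v_b$. Let $\hat P_t$ be uniform on the two states $(b,\pm1)$, and let $P_t(b,\pm1)=(1\pm\epsilon)/2$. Then $D_t\le D$ by Fact 3. Neither $D_t$ nor the imputed means $x_a=\Delta v_a$ depend on $b$, so a mean-only policy has the same inputs in every instance.

The true mean rewards are $\mu_t(a)=\Delta\mathbf 1\{a=b\}$. By Fact 1, some instance has
$$\mathbb E\mathcal R_T\ge\frac{3\Delta T}4\ge\frac{3T}{16\sqrt n}\min\{1,\sqrt{dD}\}.\qquad∎$$
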